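# The Cost of Stratified Calibration for FSR Control in Selective Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A selective classifier can control its false selection rate (FSR) by counting confident errors on a calibration set. When calibration and test data share only their class-conditional distributions, the analysis of Zhao and Su bounds the inflation of the FSR by the *sum* of the ratios of class proportions. We determine how far this bound can be improved for independent calibration data with fixed class counts and i.i.d. test data. Let $\rho$ be $1+1/n$ times the *largest* ratio, where $n$ is the calibration size, and let $n_0$ be the smallest class count. At level $\alpha$, the FSR is at most $\alpha\rho\min\{2.15,\,1+16/\sqrt{n_0}\}$, for any number of classes and test points. The last factor cannot be removed, even without label shift. With $K$ balanced classes, $\alpha\le1/5$ and $n_0$ large, the worst-case relative excess over $\alpha$ has exact order $\sqrt{\min\{\alpha K,1\}/n_0}$. This order is reached with the oracle score and a large test set. Thus stratifying the calibration set is enough to break finite-sample FSR control, and no fixed replacement for the usual "+1" restores it.

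## 1. Introduction

In applications such as medical screening, a classifier should report a label only when it is confident and leave the other cases to an expert. The false selection rate is the expected fraction of wrong labels among those reported. Rava et al. (2021) control it for one predicted class at a time. Zhao and Su (2023) control it globally, by ranking all predictions by their largest class score and pooling the calibration errors of all classes. Their method is the Benjamini–Hochberg (1995) procedure (BH) applied to conformal p-values. It is valid when calibration and test data are exchangeable; see also Bates et al. (2023), Jin and Candès (2023) and Marandon et al. (2024).

Calibration sets are often not exchangeable with future data. Case-control studies and balanced benchmarks fix the number of examples in each class, so exchangeability survives only within classes. Zhao and Su use one martingale per class to go beyond full exchangeability. For two classes, their Theorem 3 contains the factor

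$$\frac{\pi_{test}}{\pi_{cal}}+\frac{1-\pi_{test}}{1-\pi_{cal}}. \tag{1}$$

Their theorem has a second factor, which corresponds to a rescaling of the nominal level. We work at a fixed level and study (1). This factor is 2 when there is no shift at all, and its analogue for $K$ classes is $K$. One would expect the sum to be replaceable by the maximum. In particular, a calibration set with exactly the right class proportions should be safe, because stratification only removes noise. We show that this expectation is false, and we find the order by which it fails.

Several results are close to ours. Choi (2026) finds the sharp limiting inflation of conformal selection under prevalence shift, with i.i.d. calibration data and one common null distribution. Here the errors come from several classes, each with its own distribution. Gazin et al. (2025) and the later version of Zhao and Su's paper (Zhao, Zhao, Su and Sun) handle label shift by giving up the pooled count and calibrating within classes.

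Lim (2026) shows that BH on weighted conformal p-values can exceed its level by order $n^{-1/2}$, through a threshold that switches with the calibration sample. Our examples also use such a switch. In Lim's setting the calibration data are i.i.d., unequal weights cause the failure, and the upper bound grows with the test size. In ours the weights are equal and the bounds do not depend on the test size. Barber and Samworth (2025) study heterogeneity on the test side. For independent compound p-values, they show that the worst-case inflation of BH lies between $7/6$ and $1.93$.

Section 2 sets up the problem. Section 3 gives the upper bounds and Section 4 the lower bounds. Section 5 evaluates the bounds numerically, and Section 6 concludes. The proofs are in the appendix.

## 2. Problem Formulation

There are $K\ge2$ classes. The classifier is trained on separate data and treated as fixed. It gives each observation a predicted label and a confidence score. We encode the confidence ranking by a *position* $Z\in[0,1]$, with small values meaning high confidence. Ties are broken, by a feature or at random, so that $Z$ has a continuous distribution in each class.

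**Assumption 1.** The calibration set consists of $n_k\ge1$ draws from the distribution $P_k$ of class $k$, for $k=1,\dots,K$. The $m$ test points are drawn from $\sum_k\pi_kP_k$. All observations are independent.

Write $n=\sum_kn_k$ and

$$n_0=\min_k n_k,\qquad \rho=(n+1)\max_k\frac{\pi_k}{n_k}.$$

The design is *balanced* if $n_k=n_0$ and $\pi_k=1/K$ for all $k$. There is then no label shift, and $\rho=1+1/n$.

Set $W=Z$ for a misclassified observation and $W=1+Z$ for a correctly classified one. Let $F_k$ be the continuous distribution function of $W$ in class $k$. Let $W_{(1)}<\dots<W_{(n)}$ be the calibration values, put $W_{(0)}=0$, and define

$$V(t)=\#\{1\le i\le n:W_{(i)}\le t\},\qquad A(t)=\mathbb E V(t)=\sum_kn_kF_k(t),\qquad G(t)=\sum_k\pi_kF_k(t).$$

For $t\le1$, $V(t)$ is the number of calibration errors at positions up to $t$.

**Algorithm 1** (level $\alpha\in(0,1)$, integer offset $b\ge1$).

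1. Sort the test positions as $Z_{(1)}<\dots<Z_{(m)}$.
2. Let $R$ be the largest $r$ with $\dfrac{V(Z_{(r)})+b}{n+b}\le\dfrac{\alpha r}{m}$, or $R=0$ if there is none.
3. Report the predictions for the first $R$ test points and abstain on the others.

The choice $b=1$ is the procedure of Zhao and Su. Its error rate is

$$\mathrm{FSR}=\mathbb E\left[\frac{\#\{\text{reported predictions that are wrong}\}}{R\vee1}\right].$$

Our contributions, all under Assumption 1, are as follows.

- We replace the sum (1) by the maximum, at the cost of a factor that never exceeds $2.15$ and tends to one as $n_0$ grows, uniformly in $K$ and $m$.
- For balanced designs with $\alpha\le1/5$ and $n_0$ large, we find the exact order of the worst-case excess. If also $\alpha K\le1$, we find the order of the offset needed to remove it.
- For every $n_0$, we give an explicit example with many classes and a small level in which the FSR exceeds $\alpha\rho(1+0.04/\sqrt{n_0})$.

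## 3. Upper bounds on the FSR under stratified calibration

For integers $0\le d<n_0$, define

$$\varepsilon(d)=\frac{(n_0+1)\sqrt{d+1}}{(n_0+1-d)(n_0-d)}.$$

**Theorem 1.** *Under Assumption 1, let $b=1$ and $L=\lfloor\alpha(n+1)\rfloor$. Then*

$$\mathrm{FSR}\le\alpha\rho\,\min\left\{2.15,\ \ 1+\frac{16}{\sqrt{n_0}},\ \ 1+\frac{23\sqrt{L\wedge n_0}}{n_0}\right\}. \tag{2}$$

*If $L<n_0$, then also $\mathrm{FSR}\le\alpha\rho\{1+\varepsilon(L)\}$.*

We first reduce the problem to the calibration order statistics. For a general offset, put $\lambda=\alpha(n+b)$ and $L=\lfloor\lambda\rfloor-b+1\le n$. Nothing is selected if $L\le0$, so assume $L\ge1$.

Remove the first test point. Let $Z'_{(1)}<\dots<Z'_{(m-1)}$ be the remaining test positions, with $Z'_{(0)}=0$. For $1\le h\le L$, set

$$r_h=\left\lceil\frac{(h+b-1)m}{\lambda}\right\rceil,\qquad s_h=Z'_{(r_h-1)}.$$

With $\max\emptyset=0$, define

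$$H=\max\{1\le h\le L:V(s_h)<h\},\qquad \widetilde H=\max\{1\le h\le L:V(s_h)\le h\}. \tag{3}$$

**Lemma 3.1.** *There is a random integer $J$ such that*

$$\mathrm{FSR}=m\,\mathbb E\left[\frac{G(W_{(H)}\wedge1)}{J};\,H\ge1\right].$$

*On $\{H\ge1\}$, it satisfies $H+b-1\le\lambda J/m<H+b$ and $Z'_{(J-1)}<W_{(H)}$.*

Let $U_h=A(W_{(h)})/h$ and $U_0=0$. For $b=1$, the lemma gives

$$\mathrm{FSR}\le\alpha\rho\,\mathbb E U_H. \tag{4}$$

The $s_h$ are independent of the calibration set, so the next two lemmas treat them as arbitrary fixed numbers. Write $\mathbb P^{+k}$ and $\mathbb E^{+k}$ for a calibration set with one additional point from class $k$, keeping $L$ and the $s_h$ unchanged. Let $D_k^x(h)$ count the class-$k$ points that have $W\le x$ and are among the $h$ smallest values of $W$.

**Lemma 3.2.** *For $x\in\{1,2\}$ and any nonnegative function $g$ with $g(0)=0$,*

$$\mathbb E\big[F_k(W_{(H)}\wedge x)\,g(H)\big]=\frac{1}{n_k+1}\,\mathbb E^{+k}\big[D_k^x(\widetilde H)\,g(\widetilde H)\big].$$

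These two lemmas adapt the usual leave-one-out and exchangeability arguments for conformal BH (Jin and Candès, 2023; Marandon et al., 2024). They also locate the difficulty. The fractions $D_k^2(\widetilde H)/\widetilde H$ sum to one in any single sample, but each is averaged under a different law $\mathbb P^{+k}$. The next lemma compares these laws.

**Lemma 3.3.** *For every integer $0\le d\le L\wedge(n_0-1)$,*

$$\mathbb E[U_H;H\le d]\le\mathbb P(H\le d)+\varepsilon(d).$$

The term $\mathbb P(H\le d)$ on the right lets us combine this bound with a separate bound for large $H$.

**Lemma 3.4.** *We have $\mathbb E\max_{h\le n}U_h\le(1+3\log3)/2<2.15$. For every integer $1\le u\le n$,*

$$\mathbb E\max_{u\le h\le n}(U_h-1)_+\le\frac{8.4}{\sqrt u}.$$

*Remark (random labels).* Suppose instead that the calibration points are i.i.d. with class probabilities $\pi^{cal}_k>0$. They form a single stratum with distribution function $F=\sum_k\pi_k^{cal}F_k$. Lemma 3.2 gives $\mathbb E[F(W_{(H)})/H;H\ge1]\le1/(n+1)$. For $b=1$, Lemma 3.1 then gives $\mathrm{FSR}\le\alpha\max_k\pi_k/\pi_k^{cal}$, with no further factor. The excess in Section 4 is therefore caused by fixing the class counts.

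*Remark (the maximum is needed).* Let $n,m\to\infty$ with $n_k/n\to\pi_k^{cal}>0$, and let class $k$ attain $\rho_\infty=\max_l\pi_l/\pi_l^{cal}$. Rank this class first and misclassify its points with probability $\eta<1\wedge\alpha\rho_\infty$. Misclassify all other points. Since $\eta\pi_k^{cal}<\alpha\pi_k$, all test points of class $k$ are selected with probability tending to one, so $\liminf\mathrm{FSR}\ge\eta$. By Theorem 1, the worst-case FSR tends to $1\wedge\alpha\rho_\infty$. Choi (2026) proves the corresponding result for one null class.

## 4. Lower bounds on the FSR without label shift

### 4.1 Failure of control with the oracle score

The *oracle score* predicts the most probable class and ranks observations by their largest true posterior probability. Zhao and Su prove that this ranking is optimal under a marginal FSR constraint. It does not protect Algorithm 1 from stratification. Put

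$$\kappa=\min\{\alpha K,1\}.$$

**Theorem 2.** *There are absolute constants $c_0>0$ and $C_0\ge1$ with the following property. Consider a balanced design with $K\ge2$, $\alpha\le1/5$ and $n_0\ge C_0b^2/\kappa^3$. There are class distributions, depending on $(\alpha,K,n_0,b)$, for which Algorithm 1 with the oracle score, ties being broken by a feature, satisfies*

$$\mathrm{FSR}\ge\alpha\left(1+c_0\sqrt{\kappa/n_0}\right)$$

*for all sufficiently large $m$.*

In the construction, the earliest errors belong to class 1 and the following ones to class 2. An additional class-1 calibration point is twice as likely to be an early error as an additional class-2 point. An additional early error shortens the selected range, which raises the share of class 1 among the errors in it. The two class fractions in Lemma 3.2 therefore have expectations summing to more than one.

Let $\mathrm{FSR}^*(b)$ be the supremum of the FSR over class distributions, scores and test sizes, for given $\alpha$, $K$ and $n_0$ in the balanced design.

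**Corollary 4.1.** *Let $\alpha\le1/5$ and $n_0\ge C_0/\kappa^3$. Then*

$$c_0\sqrt{\kappa/n_0}\ \le\ \frac{\mathrm{FSR}^*(1)}{\alpha}-1\ \le\ 35\sqrt{\kappa/n_0}.$$

*Moreover, $\mathrm{FSR}^*(b)>\alpha$ whenever $b\le\sqrt{\kappa^3n_0/C_0}$. If $\alpha K\le1$, then $\mathrm{FSR}^*(b)\le\alpha$ whenever $b\ge43\sqrt{\kappa^3n_0}$.*

*Remark.* For two balanced classes, the offset needed in this range has order $\alpha^{3/2}\sqrt n$. A natural repair would add one to the error count of each class and average the resulting class-wise conformal p-values. In a balanced design this gives $(V+K)/(n+K)$, which is the case $b=K$. Theorem 2 shows that this repair also fails for large $n_0$.

### 4.2 An explicit example for every class size

The constants in Theorem 2 are not optimized. With many classes and an unrestricted score, the excess can be made explicit.

**Theorem 3.** *Fix integers $n_0\ge1$ and $j\ge2$. Over balanced designs with $n_0$ points per class, with $b=1$ and with $K$, $\alpha$, $m$, the class distributions and the score free,*

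$$\sup\frac{\mathrm{FSR}}{\alpha\rho}\ \ge\ 1+\left(\frac1{n_0+j}-\frac1{j(n_0+1)}\right)\frac{j^je^{-j}}{(j-1)!}.$$

*In particular, the supremum exceeds $1+0.04/\sqrt{n_0}$ for every $n_0$, and exceeds $1.066$ for $n_0=2$.*

The term $16/\sqrt{n_0}$ in (2) is therefore optimal up to its constant at every class size.

## 5. Numerical Illustration

The table evaluates the best bound on $\mathrm{FSR}/\alpha$ from Theorem 1, rounded up. It is compared with the sum $\sum_k\pi_k/(n_k/n)$. The first three rows use the calibration size and level of Zhao and Su's simulations.

| Class counts | Test proportions | $\alpha$ | Sum of ratios | Theorem 1 |
|---|---|---|---|---|
| $(750,750)$ | $(0.5,0.5)$ | 0.1 | 2 | 1.03 |
| $(750,750)$ | $(0.7,0.3)$ | 0.1 | 2 | 1.44 |
| $(450,1050)$ | $(0.5,0.5)$ | 0.1 | 2.38 | 1.78 |
| 10 classes of 1000 | uniform | 0.01 | 10 | 1.02 |
| 1000 classes of 25 | uniform | 0.1 | 1000 | 2.15 |

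## 6. Discussions

With fixed class counts, the sum of ratios can be replaced by their maximum up to a factor $1+O(n_0^{-1/2})$, and this order cannot be improved uniformly. The excess is small when the classes are large. Exact control nevertheless requires a change, such as a lower level, an offset that grows with the sample size, or calibration labels drawn at random.

Our results concern a fixed nominal level, so they do not cover the estimated rescaling in Zhao and Su's second algorithm. The lower bounds use large test sets, and we have not determined how large these must be. Corollary 4.1 leaves open the dependence on $\alpha K$ when $n_0<C_0/\kappa^3$. The best universal constant in (2) lies between $1.066$ and $2.15$.

## Appendix A: Proofs

### Proof of Lemma 3.1

Put $\ell(r)=\lfloor\lambda r/m\rfloor-b+1$. The condition in Algorithm 1 is $V(Z_{(r)})<\ell(r)$, and $r_h$ is the smallest $r$ with $\ell(r)\ge h$. Let

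$$J=\max\{1\le r\le m:V(Z'_{(r-1)})<\ell(r)\}.$$

This is the number of selections when the position $Z_1$ of the first test point is replaced by zero. In particular, $R\le J$.

If $r$ satisfies the condition defining $J$, then $h=\ell(r)$ satisfies the condition defining $H$, because $r_h\le r$. If $h$ satisfies the condition defining $H$, then $r_h$ satisfies the one defining $J$. Hence $H\ge1$ exactly when $J\ge1$, and then $H=\ell(J)$. This gives the stated properties of $J$.

Suppose the first test point is selected. Moving it to zero leaves $Z_{(r)}$ unchanged for $r>R$. Thus $R=J$ and $V(Z_1)<\ell(J)=H$.

Conversely, suppose $V(Z_1)<H$. Since $Z_{(J)}\le Z_1\vee Z'_{(J-1)}$, we get $R=J$. If the point were not selected, then $V(Z_{(R+1)})\le V(Z_1)<\ell(R+1)$, contradicting the maximality of $R$.

So the point is a selected error exactly when its $W$ is below $W_{(H)}\wedge1$, up to a null event, and in that case $R=J$. It is independent of the calibration set and of the other test points. Integrating over it and summing over the $m$ identically distributed test points proves the formula. ∎

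### Proof of Lemma 3.2

Add an independent point $\xi\sim F_k$, and denote the new order statistics by $W^+_{(i)}$. For $1\le h\le L$, we have $\xi<W_{(h)}$ exactly when $\xi$ is among the first $h$ points of the enlarged sample. On this event, $W^+_{(i+1)}=W_{(i)}$ for all $i\ge h$.

The condition defining $H$ at index $i$ is $W_{(i)}>s_i$. The condition defining $\widetilde H$ in the enlarged sample is $W^+_{(i+1)}>s_i$. Therefore

$$\{H=h,\ \xi<W_{(h)},\ \xi\le x\}=\{\widetilde H=h,\ \xi\text{ is among the first }h\text{ points},\ \xi\le x\}.$$

The $n_k+1$ points of class $k$ are exchangeable, so the right side has probability $\mathbb E^{+k}[D_k^x(h);\widetilde H=h]/(n_k+1)$. Multiply by $g(h)$ and sum over $h$. ∎

### Proof of Lemma 3.3

Let $\sigma=W_{(d+1)}$, and let $\mathcal F$ be generated by the values and classes of the first $d+1$ points. Define

$$H_d=\max\{1\le h\le d:W_{(h+1)}>s_h\},\qquad \phi_k=D_k^2(H_d)/H_d,$$

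with $\phi_k=0$ if $H_d=0$. These variables are $\mathcal F$-measurable, and $\sum_k\phi_k\le1$. Lemma 3.2 gives

$$\mathbb E[U_H;H\le d]=\sum_k\frac{n_k}{n_k+1}\,\mathbb E^{+k}[\phi_k;\widetilde H\le d]. \tag{5}$$

*The later points.* Given the first $d+1$ points, the remaining ones are independent draws from their class distributions conditioned to exceed $\sigma$. For the same first $d+1$ points, we can thus obtain a $\mathbb P^{+k}$-sample by adding one point to a $\mathbb P$-sample. Under this coupling, $W^+_{(i+1)}\ge W_{(i)}$.

If $\widetilde H\le d$ in the enlarged sample, then $W_{(i)}\le W^+_{(i+1)}\le s_i$ for all $d<i\le L$. This means that $H\le d$ in the original sample. Hence, as functions of the first $d+1$ points,

$$\mathbb P^{+k}(\widetilde H\le d\mid\mathcal F)\le\mathbb P(H\le d\mid\mathcal F). \tag{6}$$

*The first points.* Let $V_k(t)$ count the class-$k$ points up to $t$. Suppose the first $d+1$ points have values $t_1<\dots<t_{d+1}$ and classes $k_1,\dots,k_{d+1}$, with $v_l$ points in class $l$. Under $\mathbb P$, their probability element is

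$$\prod_l\frac{n_l!}{(n_l-v_l)!}\{1-F_l(t_{d+1})\}^{n_l-v_l}\ \prod_{i=1}^{d+1}dF_{k_i}(t_i).$$

Since $v_k\le d+1\le n_k$, replacing $n_k$ by $n_k+1$ multiplies this by $\Lambda_k(\sigma)$, where

$$\Lambda_k(t)=\frac{(n_k+1)\{1-F_k(t)\}}{n_k+1-V_k(t)}.$$

The same calculation shows that $\Lambda_k(t\wedge\sigma)$ is the likelihood ratio of the points observed up to $t\wedge\sigma$. It is therefore a $\mathbb P$-martingale starting at one. It is bounded and has finite variation, so its variance at $\sigma$ is the expected sum of its squared jumps.

A jump occurs when $V_k$ moves from some $v\le d$ to $v+1$. Its size is at most

$$\frac{n_k+1}{(n_k+1-v)(n_k-v)}\le\frac{n_0+1}{(n_0+1-d)(n_0-d)}.$$

All $K$ stopped processes together have at most $d+1$ jumps. Consequently,

$$\sum_k\mathbb E\{\Lambda_k(\sigma)-1\}^2\le\varepsilon(d)^2.$$

Combining this with (5) and (6) gives

$$
\begin{aligned}
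\mathbb E[U_H;H\le d]&\le\mathbb E\Big[\sum_k\phi_k\Lambda_k(\sigma);H\le d\Big]\\
&\le\mathbb P(H\le d)+\mathbb E\max_k|\Lambda_k(\sigma)-1|\le\mathbb P(H\le d)+\varepsilon(d).\qquad∎
\end{aligned}
$$

### Proof of Lemma 3.4

Transform each calibration value to $T_i=A(W_i)$, and let $C(t)=\#\{i:T_i\le t\}$. By continuity of $A$, for $0\le t\le n$ this is a sum of independent Bernoulli variables with total mean $t$. Also, $T_{(h)}=hU_h$.

Hoeffding (1956, Theorem 4) shows that a sum $S$ of $N$ independent Bernoulli variables with $\mathbb ES=t$ satisfies

$$\mathbb P(S\le i)\le\mathbb P\{\mathrm{Bin}(N,t/N)\le i\}\qquad\text{for integers }0\le i\le t-1.$$

Adding trials with success probability zero and letting $N\to\infty$ gives the same bound with a Poisson variable of mean $t$. Let $\Gamma_h$ be the arrival times of a unit-rate Poisson process. Then $\mathbb P(T_{(h)}>t)\le\mathbb P(\Gamma_h>t)$ for $t\ge h$. Integrating,

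$$\mathbb E(U_h-y)_+\le h^{-1}\mathbb E(\Gamma_h-yh)_+\qquad(y\ge1). \tag{7}$$

*First claim.* For a random walk $S_h$ with integrable steps and $S_0=0$, Spitzer's (1956) formula states that $\mathbb E\sup_{h\ge0}S_h=\sum_{h\ge1}\mathbb E(S_h)_+/h$. Apply it to $S_h=\Gamma_h-yh$ with $y=\frac32\log3$.

By memorylessness, each ascending ladder height is standard exponential. The process $e^{2S_h/3}$ is a martingale tending to zero. Optional stopping at the first ladder time shows that this time is finite with probability $1/3$. Hence $\mathbb E\sup_hS_h=(1/3)/(2/3)=1/2$. By (7),

$$\mathbb E\max_hU_h\le y+\sum_h\mathbb E(U_h-y)_+\le y+\tfrac12.$$

*Second claim.* Put $Q=\sup_{u\le t\le n}|C(t)/t-1|$. If $h\ge u$ and $U_h>1$, taking $t=T_{(h)}$ gives $1-1/U_h\le Q$. It follows that

$$(U_h-1)_+\le2Q+(U_h-2)_+\qquad(h\ge u). \tag{8}$$

We bound $Q$ by a standard Poissonization argument. Replace each $T_i$ by an independent Poisson(1) number of independent copies, the first of which is $T_i$ itself. The resulting counting process $\Pi$ is unit-rate Poisson on $[0,n]$, and

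$$\mathbb E\{\Pi(t)-t\mid T_1,\dots,T_n\}=(1-e^{-1})\{C(t)-t\}.$$

Jensen's inequality, followed by Doob's $L^2$ inequality for the reverse martingale $\Pi(t)/t-1$, gives $(1-e^{-1})\mathbb EQ\le2/\sqrt u$. Thus $2\,\mathbb EQ\le6.33/\sqrt u$.

Finally, $x_+\le(2/e)e^{x/2}$ implies $\mathbb E(\Gamma_h-2h)_+\le(2/e)^{h+1}$. By (7), $\sum_{h\ge u}\mathbb E(U_h-2)_+\le2.05/u$. Substituting both bounds into (8) proves the claim. ∎

### Proof of Theorem 1

By (4), it suffices to bound $\mathbb EU_H$ for fixed $s_1,\dots,s_L$. The following bounds hold for every $1\le L\le n$.

Lemma 3.4 gives $\mathbb EU_H\le2.15$. If $L<n_0$, Lemma 3.3 with $d=L$ gives $\mathbb EU_H\le1+\varepsilon(L)$.

For $d\le n_0/2$, we have $\varepsilon(d)\le4\sqrt{d+1}/n_0$. If $L\le n_0/2$, this gives $\mathbb EU_H\le1+6\sqrt L/n_0$, which implies the last two bounds in (2).

If $L>n_0/2$, take $d=\lfloor n_0/2\rfloor$, so that $n_0/2<d+1\le n_0$. Lemmas 3.3 and 3.4 give

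$$\mathbb EU_H\le\mathbb P(H\le d)+\frac4{\sqrt{n_0}}+\mathbb P(H>d)+\frac{8.4\sqrt2}{\sqrt{n_0}}\le1+\frac{16}{\sqrt{n_0}}.$$

In this case, $16/\sqrt{n_0}\le23\sqrt{L\wedge n_0}/n_0$. ∎

### Proof of Theorem 2

**Step 1: the distribution.** Let $N$ be the largest multiple of 8 not exceeding $\kappa n_0/20$. Put

$$\theta=N/n_0\le1/20,\qquad g_0=\lceil\sqrt N\rceil,\qquad M=11N/8,\qquad\eta=\lambda/n.$$

Taking $C_0$ large ensures that $N$ exceeds any given absolute constant, and that

$$N\ge\kappa n_0/40,\qquad b\le\min\{N/2,\,n/10\},\qquad5g_0\le N/16.$$

In particular, $\eta\le0.22$. Let $\gamma\in\{g_0+1,\dots,5g_0\}$ be an integer, to be chosen in Step 5.

The feature vector is $(Z,\widehat Y)$, where $Z$ is uniform on $[0,1]$ and $\widehat Y$ is the predicted label. Call an interval of length $1/\lambda$ a *cell*. Starting from zero, lay out four consecutive blocks.

| Block | Cells | $\widehat Y$ is uniform on | Error probability | True class of an error |
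|---|---|---|---|---|
| $B_0$ | $\gamma+b-1$ | all classes | $0$ | none |
| $B_1$ | $N$ | classes other than 1 | $\eta$ | 1 |
| $B_2$ | $N/4$ | classes other than 2 | $\eta$ | 2 |
| $B_3$ | $N/8$ | classes other than 2 | $2\eta$ | 2 |

These blocks have total length at most $2N/(\alpha n)\le1/10$. The probability they assign to any one true class is at most $1/\{10(K-1)\}+\theta/K<1/K$.

On the remaining interval $B_4$, draw the true class from the fixed distribution that brings every class to total probability $1/K$. Let $\widehat Y$ be a mode of this distribution. Its probability is at most $(1/2)/(9/10)=5/9$, so the error probability on $B_4$ is at least $4/9>2\eta$.

Thus $\widehat Y$ is always a most probable class, and its posterior probability is nonincreasing in $Z$. Ranking by $Z$ is the oracle ranking with ties broken by a feature. Take $P_k$ to be the conditional distribution given true class $k$.

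**Step 2: large test sets.** As $m\to\infty$, each $s_h$ converges almost surely to $(h+b-1)/\lambda$. Almost surely no calibration value equals one of these limits, so $H$ also converges. From now on, $s_h$ denotes the limit. Lemma 3.1, Fatou's lemma and Lemma 3.2 give

$$\liminf_{m\to\infty}\frac{\mathrm{FSR}}\alpha\ge\frac{n_0}{n_0+1}\sum_{k=1}^2\mathbb E^{+k}\left[\frac{D_k^1(\widetilde H)}{\widetilde H+b}\right]. \tag{9}$$

Here we used $\lambda\ge\alpha Kn_0$ and dropped the nonnegative terms with $k>2$.

Let $v_i=V(s_{\gamma+i})$ be the number of calibration errors in the first $i$ cells after $B_0$. A class-1 point is an error in any given cell of $B_1$ with probability $1/n_0$. For a class-2 point, the corresponding probabilities are $1/n_0$ in $B_2$ and $2/n_0$ in $B_3$. In particular, the law of $(v_0,\dots,v_M)$ does not depend on $\gamma$.

For integers $g\ge1$, define

$$I_g=\max\{0\le i\le M:v_i\le i+g\},\qquad w_g=\min\left\{1,\frac{v_N}{g+I_g}\right\}.$$

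Then $w_g$ is nonincreasing in $g$, and its law does not depend on $\gamma$.

**Step 3: two error terms.** Let

$$\Omega=\{v_i>i+\gamma\text{ for all }M\le i\le L-\gamma\}.$$

For $i=M+t$, we have $\mathbb Ev_i\ge3N/2+2t$ and $i+\gamma\le\frac{23}{24}(3N/2+2t)$. Chernoff's bound gives

$$\mathbb P(\Omega^c)\le\sum_{t\ge0}\exp\left\{-\frac{3N/2+2t}{1152}\right\}\le\frac1N \tag{10}$$

for large $N$.

For $1\le i\le N$, the variable $v_i$ is binomial with mean $i$ and fourth central moment at most $4i^2$. Hence

$$\mathbb P(I_{\gamma-1}<i)\le\mathbb P(v_i\ge i+\gamma)\le4i^2/\gamma^4.$$

Summing by parts and using $\gamma\ge\sqrt N$,

$$\mathbb E\frac1{\gamma+I_{\gamma-1}}\le\frac1N+\sum_{i=1}^N\frac{\mathbb P(I_{\gamma-1}<i)}{(\gamma+i-1)(\gamma+i)}\le\frac1N+\frac{4N}{\gamma^4}\le\frac5N. \tag{11}$$

**Step 4: comparing the two enlarged samples.** Take one calibration sample and independent points $\xi_1\sim F_1$ and $\xi_2\sim F_2$. Let $H_k$ be the value of $\widetilde H$ after adding $\xi_k$ alone. Let $\psi_k$ be the fraction of class 1 among the first $H_k$ points of that enlarged sample.

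Call $\xi_k$ *early* if $\xi_k\le s_{\gamma+M}$. An early $\xi_1$ lies in $B_1$ and occurs with probability $\theta$. An early $\xi_2$ lies in $B_2\cup B_3$ and occurs with probability $\theta/2$.

Work on $\Omega$. Adding a point raises each count by zero or one, so

$$\gamma+I_{\gamma-1}\le H_k\le\gamma+I_\gamma<\gamma+M.$$

If $\xi_k$ is not early, then $H_k=\gamma+I_\gamma$. Since $v_M>\gamma+M$, the first $H_k$ points are all errors in $B_1\cup B_2\cup B_3$, with class 1 preceding class 2. There are three cases.

- If $\xi_k$ is not early, then $\psi_k=w_\gamma$.
- If $\xi_2$ is early, then $\psi_2=\min\{1,v_N/H_2\}\le w_{\gamma-1}$.
- If $\xi_1$ is early, then $\psi_1=\min\{1,(v_N+1)/H_1\}\ge w_{\gamma-1}$.

To verify the last inequality, write $H_1=\gamma+i$. If $i\ge N$, then $v_i+1\le\gamma+i$, which forces $i=I_{\gamma-1}$. The inequality then follows from $\min\{1,(x+1)/(y+1)\}\ge\min\{1,x/y\}$. If $i<N$, maximality of $H_1$ puts more than $H_1+1$ points of the enlarged sample at or before $s_{H_1+1}$. All of them lie in $B_1$, so $\psi_1=1$.

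On $\Omega$, averaging over $\xi_1$ and $\xi_2$ therefore gives

$$\mathbb E\{\psi_1+(1-\psi_2)\mid\text{calibration sample}\}\ge1+\frac\theta2(w_{\gamma-1}-w_\gamma).$$

On $\Omega$, the two ratios in (9) are at least $\psi_1-b/H_1$ and $1-\psi_2-b/H_2$. Elsewhere they are nonnegative. By (10) and (11), the sum in (9) is at least

$$1+\frac\theta2\,\mathbb E(w_{\gamma-1}-w_\gamma)-\frac{2+10b}{N}.$$

This sum is at most 2, so the factor $n_0/(n_0+1)$ costs at most $2/N$. We obtain

$$\liminf_{m\to\infty}\frac{\mathrm{FSR}}\alpha\ge1+\frac\theta2\,\mathbb E(w_{\gamma-1}-w_\gamma)-\frac{14b}N. \tag{12}$$

**Step 5: choosing $\gamma$.** For $N\le i\le M$, put $\Delta_i=v_i-v_N-\mathbb E(v_i-v_N)$. Consider the event

$$\mathcal E=\{3g_0\le v_N-N\le4g_0\}\cap\Big\{\max_{N\le i\le M}|\Delta_i|\le g_0\Big\}.$$

Its two parts involve different classes and are independent. The binomial variable $v_N$ has mean $N$ and variance in $[0.95N,N]$. By the Berry–Esseen theorem, the probability of the first part is bounded below by an absolute constant for large $N$.

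For the second part, $v_i-v_N$ is binomial with parameters $n_0$ and $p_i\le p_M=\theta/2$, and $\Delta_i/(1-p_i)$ is a martingale. Kolmogorov's maximal inequality bounds the probability of failure by

$$\frac{N/2}{(1-\theta/2)g_0^2}\le\frac{20}{39}.$$

Thus $\mathbb P(\mathcal E)\ge p_*$ for an absolute constant $p_*>0$.

On $\mathcal E$, we have $v_i\ge i+2g_0$ for $N\le i\le M$. Hence $I_{g_0}<N$ and $w_{g_0}=1$. We also have $v_{5N/4}\le5N/4+5g_0$, so $I_{5g_0}\ge5N/4$ and

$$w_{5g_0}\le\frac{N+4g_0}{5N/4+5g_0}=\frac45.$$

Since $w_g$ is nonincreasing in $g$,

$$\sum_{g=g_0+1}^{5g_0}\mathbb E(w_{g-1}-w_g)=\mathbb E(w_{g_0}-w_{5g_0})\ge p_*/5.$$

None of the $4g_0$ terms depends on $\gamma$. We may therefore choose $\gamma$ so that $\mathbb E(w_{\gamma-1}-w_\gamma)\ge p_*/(40\sqrt N)$. Then (12) becomes

$$\liminf_{m\to\infty}\frac{\mathrm{FSR}}\alpha\ge1+\frac{p_*\sqrt N}{80n_0}-\frac{14b}N.$$

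Finally, $N^{3/2}/n_0\ge40^{-3/2}\sqrt{\kappa^3n_0}\ge40^{-3/2}\sqrt{C_0}\,b$. For large $C_0$, the last term is at most half the preceding one. Since $\sqrt N/n_0\ge\sqrt{\kappa/(40n_0)}$, the theorem follows. ∎

### Proof of Corollary 4.1

Both lower bounds follow from Theorem 2. For the upper bounds, put $x=\sqrt{\kappa/n_0}$. For every offset, $L\le\alpha(n+1)$, so $L\wedge n_0\le2\kappa n_0$. The proof of Theorem 1 gives

$$\mathbb EU_H\le\min\{2.15,\,1+33x\}.$$

Since $\kappa n_0\ge1$, we have $\rho\le1+x/2$. For $b=1$, (4) then yields $\mathrm{FSR}\le\alpha(1+35x)$.

For a general offset with $L\ge1$, we have $H/(H+b-1)\le1-(b-1)/\lambda$ on $\{H\ge1\}$. Lemma 3.1 and $G=A/n$ give

$$\mathrm{FSR}\le\frac{\lambda-b+1}{n}\,\mathbb EU_H\le\alpha\left\{1-\frac{(1-\alpha)b-1}{\alpha n}\right\}(1+33x).$$

If $\alpha K\le1$, then $\alpha nx=\sqrt{\kappa^3n_0}\ge1$. For $b\ge43\sqrt{\kappa^3n_0}$, the term in braces is at most $1-33x$. Hence $\mathrm{FSR}\le\alpha$. ∎

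### Proof of Theorem 3

Fix $x>0$, set $\lambda=n_0+j+1/2$, and take $K$ large. Let $\alpha=\lambda/(n+1)$, so that $L=n_0+j$ and $\alpha\rho=\lambda/n$.

Let $Z$ be uniform on $[0,1]$. Class 1 occupies the interval of length $1/K$ starting at $(n_0+1)/\lambda$. Elsewhere the true class is uniform on $\{2,\dots,K\}$. The classifier is wrong on exactly three intervals:

- the interval of class 1;
- the interval of length $j/n$ immediately after it;
- the interval of length $x/n$ starting at $(n_0+j)/\lambda$.

For large $K$, the first two end before $(n_0+2)/\lambda$, and the third ends before 1.

As $m\to\infty$, we have $s_h\to h/\lambda$. In this limit, $H=n_0+j$ if the second interval contains fewer than $j$ calibration points, and $H=n_0+1$ otherwise. Lemma 3.1 gives $\limsup_mJ/m\le W_{(H)}$. On $\{W_{(H)}\le1\}$, we also have $W_{(H)}\le H/\lambda+(n_0+j+x)/n$. By Fatou's lemma,

$$\liminf_{m\to\infty}\frac{\mathrm{FSR}}{\alpha\rho}\ge\mathbb E\left[\frac{A(W_{(H)})}{H+\lambda(n_0+j+x)/n};\,W_{(H)}\le1\right].$$

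The first $n_0$ calibration errors are the points of class 1. As $K\to\infty$, the values $A(W_i)-n_0$ of the other errors converge in distribution to a unit-rate Poisson process on $[0,j+x]$. The integrand is bounded for fixed $x$. Letting $K\to\infty$ and then $x\to\infty$, the right side tends to

$$\mathbb E\left[\frac{n_0+\Gamma_j}{n_0+j};\Gamma_j>j\right]+\mathbb E\left[\frac{n_0+\Gamma_1}{n_0+1};\Gamma_j\le j\right].$$

The stated bound follows from $\mathbb E(\Gamma_1\mid\Gamma_j)=\Gamma_j/j$ and

$$\mathbb E(\Gamma_j-j)_+=\mathbb E(j-\Gamma_j)_+=\frac{j^je^{-j}}{(j-1)!}.$$

For $n_0=2$ and $j=5$, the excess is $\frac8{105}\cdot\frac{5^5e^{-5}}{24}>0.066$. For general $n_0$, take $j=n_0+1$. Stirling's bound gives $j^je^{-j}/(j-1)!\ge0.38\sqrt j$, so the excess is at least

$$\frac{0.38}{\sqrt{n_0}}\cdot\frac{n_0}{2n_0+1}\left(\frac{n_0}{n_0+1}\right)^{3/2}>\frac{0.04}{\sqrt{n_0}}.\qquad∎$$
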